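\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}

\DeclareMathOperator{\eE}{\mathbb{E}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\range}{range}
\newcommand{\rR}{\mathbb{R}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\te}{\bm{\theta}}
\newcommand{\ta}{\bm{\tau}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}

\title{Necessary and Sufficient Conditions for Topic Recovery\\ without Novel Words in Bursty Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

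\begin{abstract}
When the words of a document are drawn independently from a mixture of fixed topics and the prior is unknown, topic recovery needs two kinds of hypotheses: zeros in the topic matrix, as in separability, and nondegeneracy of the prior, as in the simplicial condition. We prove that neither is needed when words are \emph{bursty} in the sense of the Dirichlet compound multinomial topic model, whose zero-burstiness limit is the usual model. For every prior, even a point mass, and all but finitely many levels of burstiness, a spectral algorithm recovers almost every matrix of $K$ topics over $W\geq 4K$ words from four words per document. It runs in polynomial time and is not told $K$, the prior, or the burstiness. Up to a polynomial in $K$ and the condition numbers, it needs $W\log W/\epsilon^2$ documents for $\ell_1$ error $\epsilon$. For generic burstiness we also determine every topic matrix with at most $K$ topics that can explain the data. The topics are always unique if and only if every two of them co-occur with positive probability.
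\end{abstract}

\section{Introduction}

A topic model describes $M$ independent documents, of $N$ words each, over a vocabulary of size $W$ \cite{LDA}. Its topics are the columns $\be^1,\dots,\be^K$ of a column-stochastic $W\times K$ matrix $\be$, whose rows we write as $\be_w$. Each document draws topic weights $\te$ from an unknown prior $\mu$ on the simplex. In the usual model its words are then iid samples from $\be\te$. Put $\mathbf a=\eE\te$ and $\bR=\eE\te\te^\top$, and assume $\mathbf a>0$. The aim is to recover $\be$ as $M\to\infty$ with $N$ fixed.

A word is \emph{novel} if it belongs to exactly one topic, and $\be$ is \emph{separable} if each topic has such a word \cite{AGM}. The prior is \emph{simplicial} if no row of $\diag(\mathbf a)^{-1}\bR\diag(\mathbf a)^{-1}$ is a convex combination of the others. Ding, Ishwar, Rohban and Saligrama \cite{DIRS} showed that the novel words of separable models can be detected exactly when the prior is simplicial. Estimating $\be$ requires these rows to be affinely independent \cite{DIS}. A hypothesis on the zeros of $\be$ is also unavoidable. If $K\geq2$ and $\be$ is positive with rank $K$, then
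\begin{equation}\label{eq:mix}
\be\te=(\be A^{-1})(A\te),\qquad A=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^\top/K,
\end{equation}
gives a second valid model for small $\epsilon>0$, whatever the prior.

Both obstructions arise because a document depends on the topics only through $\be\te$. Real text is not iid in this way: a word that has occurred once tends to occur again \cite{CG,MKE}. Doyle and Elkan \cite{DE} modeled this \emph{burstiness} by giving each document its own random version of each topic. We use their model, with an arbitrary prior in place of their Dirichlet prior.

\begin{definition}
In the \emph{bursty topic model} $(\be,\ta,\mu)$, with $\ta\in[0,\infty)^K$, each document independently draws $\te\sim\mu$ and columns $\bB^k\sim\Dir(\be^k/\tau_k)$, $k=1,\dots,K$. Its words are iid samples from $\bB\te$.
\end{definition}

A zero Dirichlet parameter gives a zero coordinate, and $\bB^k=\be^k$ when $\tau_k=0$. Thus $\eE\bB=\be$, and $\ta=0$ is the usual model. Our only hypothesis on the topics is the following.

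\begin{condition}[Block rank]\label{c:block}
The vocabulary is partitioned into $V_1,\dots,V_4$ so that each submatrix $\be_{(i)}=(\be_w)_{w\in V_i}$ has rank $K$.
\end{condition}

For any partition into blocks of at least $K$ words, this holds for almost every $\be$. In particular, it allows every word to occur in every topic. It also holds for some partition if each topic has four novel words. Some surplus of words is needed, since for $W=K$ the identity matrix, with weights $\bB\te$, explains every model.

\begin{table}[t]
\caption{Hypotheses under which topics are recovered.}\label{t:related}
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\bf Reference & \bf Topics & \bf Prior & \bf Words & \bf Guarantee\\ \hline
\cite{DIRS} & Separable & Simplicial & iid & Novel word detection\\ \hline
\cite{DIS} & Separable & Affinely independent & iid & Algorithm\\ \hline
\cite{AGM,Arora13,BBW} & Separable & Full rank & iid & Algorithm\\ \hline
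\cite{HFS} & Sufficiently scattered & Full rank & iid & Identifiability\\ \hline
\cite{AFHKL} & Full rank & Dirichlet & iid & Algorithm\\ \hline
\cite{AHJK} & Sparse, expanding & Nondegenerate & Persistent & Identifiability\\ \hline
This paper & Block rank & Arbitrary & Bursty, generic $\ta$ & Algorithm\\ \hline
\end{tabular}
\end{table}

Table~\ref{t:related} lists representative earlier guarantees. Each constrains the prior, and each either fixes its form or requires zeros in $\be$. The closest in spirit is \cite{AHJK}, which obtains identifiability, even for $K>W$, from runs of consecutive words that are known to share a topic. Bursty documents are exchangeable and have no such runs. Earlier work on bursty models concerns inference and predictive fit \cite{DE,Zhou}, and we know of no recovery guarantee for them. This leaves two questions.
\begin{enumerate}
\item[(a)] Which condition on the prior takes the place of the simplicial condition when $\ta>0$?
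\item[(b)] Can the topics be recovered efficiently with no novel words and no knowledge of the prior?
\end{enumerate}
Sec.~\ref{s:cond} answers (a) for generic $\ta$: the condition is that $\bR$ has no zero entry. It holds, for instance, when all documents have the same positive weights, so that $\bR$ has rank one. Sec.~\ref{s:alg} answers (b) with an algorithm that is consistent for every prior and generic $\ta$. When the topics share one level of burstiness, at most $2K^2+3K$ positive levels are excluded. So for each prior, the failure of recovery in the iid model is an isolated point of this family.

\section{Co-occurrence Condition}\label{s:cond}

Let $g_n(t)=\prod_{j=0}^{n-1}(1+jt)^{-1}$. By the formula for Dirichlet moments, $n$ samples from $\bB^k$ equal $(w_1,\dots,w_n)$ with probability
\[
g_n(\tau_k)\prod_{i=1}^n\big(\beta_{w_ik}+\tau_k\,\#\{j<i:w_j=w_i\}\big).
\]
For formal variables $s=(s_1,\dots,s_K)^\top$, define a linear functional $L$ on polynomials, and two forms for each word, by
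\[
L\Big(\prod_ks_k^{n_k}\Big)=\eE\Big[\prod_k\theta_k^{n_k}\Big]\prod_kg_{n_k}(\tau_k),\qquad
\ell_w(s)=\be_ws,\qquad m_w(s)=\sum_k\tau_k\beta_{wk}s_k^2 .
\]
Summing over the topic assignments of the words gives, for \emph{distinct} $w_1,w_2,\dots$,
\begin{align}
\Pr(w_1,\dots,w_n)&=L(\ell_{w_1}\cdots\ell_{w_n}),\label{eq:distinct}\\
\Pr(w_1,w_2,w_3,w_3)&=L\big(\ell_{w_1}\ell_{w_2}(\ell_{w_3}^2+m_{w_3})\big).\label{eq:repeat}
\end{align}
The first identity is unchanged by a change of basis in $s$. The second involves the forms $m_w$, which are diagonal in the basis of topics. To extract them we need $L$ to be nondegenerate.

Let $Q=L(ss^\top)$, and let $H(Y)=L\big((s^\top Ys)\,ss^\top\big)$. The map $H$ is self-adjoint on the symmetric matrices with the Frobenius inner product. Let
\[
\cN=\{Y\text{ symmetric}:\ Y_{kl}=0\text{ whenever }R_{kl}>0\}.
\]
Matrices in $\cN$ have zero diagonal. Also $\cN\subseteq\ker H$, because $R_{kl}=0$ forces $\theta_k\theta_l=0$ almost surely.

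\begin{definition}
The \emph{margin} $\sigma$ is the smaller of the least singular values of $Q$ and of $H|_{\cN^\perp}$. The pair $(\ta,\mu)$ is \emph{regular} if all $\tau_k>0$ and $\sigma>0$.
\end{definition}

Regularity does not involve $\be$. It can fail: if $\mu=\Dir(1/\tau_1,\dots,1/\tau_K)$, then $\bB\te\sim\Dir(\sum_k\be^k/\tau_k)$ and the topics merge (cf.\ \cite{Zhou}). Moreover, $Q$ and $H$ can be indefinite, so regularity cannot be read off from positivity. We obtain it by continuing $L$ to \emph{negative} burstiness, where it becomes an expectation under a smoothed prior. The link used here between the numbers $g_n$ and inverse gamma weights is classical in the theory of Bessel polynomials \cite{KF}.

\begin{lemma}[Every prior is generically regular]\label{l:generic}
Fix any prior $\mu$. The set of $\ta\in(0,\infty)^K$ for which $(\ta,\mu)$ is not regular has measure zero. It meets each ray from the origin in finitely many points, and it meets the ray $\tau_1=\dots=\tau_K$ in at most $2K^2+3K$ points.
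\end{lemma}

\begin{proof}
Suppose that $\xi_1,\dots,\xi_K$ are independent with finite fourth moments, that $\mathrm{Var}\,\xi_k\geq h_1$, and that $\min_{b,c}\eE(\xi_k^2-b\xi_k-c)^2\geq h_2$. Expand a linear or quadratic form in products of the monic orthogonal polynomials of the $\xi_k$, and keep the terms of top degree. This gives
\begin{equation}\label{eq:orth}
\eE(u^\top\xi)^2\geq h_1\|u\|^2,\qquad \eE(\xi^\top Y\xi)^2\geq\min\{2h_1^2,h_2\}\,\|Y\|_F^2 .
\end{equation}
For $0<t<1/3$, let $\xi=1/(tG)$, where $G$ is a gamma variable with shape $1+1/t$ and scale $1$. Then $\eE\xi^n=g_n(-t)$ for $n\leq4$. From these moments,
\[
\mathrm{Var}\,\xi=\frac t{1-t}\geq t,\qquad
\min_{b,c}\eE(\xi^2-b\xi-c)^2=\frac{2t^2}{(1-t)^2(1-2t)^2(1-3t)}\geq2t^2 .
\]
The entries of $Q$ and $H$ are rational functions of $\ta$, so we may evaluate them at $\ta=-(t_1,\dots,t_K)$ with $0<t_k<1/3$. Take variables $\xi_k$ as above with parameters $t_k$, independent of each other and of $\te$. Then
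\begin{equation}\label{eq:negative}
L(f)=\eE f(\te\circ\xi)\qquad\text{whenever }\deg f\leq4,
\end{equation}
where $\circ$ is the entrywise product. Let $t=\min_kt_k$, and let $r$ be the least positive entry of $\bR$. Apply \eqref{eq:orth} conditionally on $\te$, and use $\eE\theta_k^2\theta_l^2\geq R_{kl}^2$. We get
\begin{equation}\label{eq:pd}
Q\succeq rt\,I,\qquad H|_{\cN^\perp}\succeq2r^2t^2\,I .
\end{equation}
So the rational function $\det Q\cdot\det H|_{\cN^\perp}$ does not vanish identically on any line spanned by a positive vector. This proves the first two claims. For $\ta=t\mathbf 1$, the entries of $(1+t)Q$ and of $(1+t)^2(1+2t)(1+3t)H$ are polynomials in $t$ of degrees at most $1$ and $4$. The two determinants therefore have at most $K+4\cdot K(K+1)/2$ positive zeros.
\end{proof}

Call $\be$ \emph{identifiable} in $(\be,\ta,\mu)$ if every bursty model with at most $K$ topics and the same law of four-word documents has the same topics, up to order. The competing model need not be regular or satisfy Condition~\ref{c:block}.

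\begin{condition}[Co-occurrence]\label{c:co}
$R_{kl}>0$ for all $k,l$.
\end{condition}

Topics that never co-occur can share a component without any visible effect. The next definition describes this. Write $\al=\be\diag(\ta)^{-1}$ for the matrix of Dirichlet parameters. It determines $\be$ and $\ta$.

\begin{definition}
An invertible matrix $F\in\{0,1\}^{K\times K}$ is \emph{admissible} if no row has ones in two columns $k\neq k'$ with $R_{kk'}>0$. A pair $(\be',\ta')$ with $\ta'>0$ is a \emph{splitting} of $(\be,\ta,\mu)$ if $\al=\al'F$ for an admissible $F$.
\end{definition}

\begin{theorem}[Co-occurrence is necessary]\label{t:nec}
Let $\ta>0$.
\begin{enumerate}
\item[(i)] For each splitting there is a prior $\mu'$ such that $(\be',\ta',\mu')$ and $(\be,\ta,\mu)$ give the same document law for every $N$.
\item[(ii)] Suppose that $W\geq4K$, and that $R_{kl}=0$ for a pair with $\tau_k\neq\tau_l$. Then some $\be$ satisfying Condition~\ref{c:block} has a splitting with a different set of novel words.
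\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $I_k=\{l:F_{lk}=1\}$. Draw probability vectors $u^k\sim\Dir((1/\tau'_l)_{l\in I_k})$ supported on $I_k$, independently of each other and of $\te$ and $\bB'$. Let $\mu'$ be the law of $\te'=\sum_k\theta_ku^k$, so that $\bB'\te'=\sum_k\theta_k\bB'u^k$. Writing Dirichlet vectors as normalized independent gamma variables shows that
\[
\bB'u^k\sim\Dir\Big(\sum_{l\in I_k}\al'^{\,l}\Big)=\Dir(\al^k).
\]
By admissibility, the sets $I_k$ with $\theta_k>0$ are almost surely disjoint. Given $\te$, the corresponding vectors $\bB'u^k$ are therefore independent. Hence $\bB'\te'$ and $\bB\te$ have the same law.

(ii) Say $R_{12}=0$ and $\tau_1>\tau_2$. Let $\be'$ have four novel words per topic. Set $1/\tau_2'=1/\tau_2-1/\tau_1$, and $\tau'_k=\tau_k$ for $k\neq2$. The matrix $F=I+e_1e_2^\top$ is admissible, and $\be=\al'F\diag(\ta)$ is column-stochastic and satisfies Condition~\ref{c:block}. The novel words of the first topic of $\be'$ belong to two topics of $\be$.
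\end{proof}

In a regular model, splittings are the only ambiguity, and four words exclude all others.

\begin{theorem}[Co-occurrence is sufficient]\label{t:suf}
Let $(\ta,\mu)$ be regular and let $\be$ satisfy Condition~\ref{c:block}. If a model $(\be',\ta',\mu')$ with at most $K$ topics has the same law of four-word documents, then $(\be',\ta')$ is a splitting. Consequently, $\be$ is identifiable if and only if the only admissible $F$ with $\al F^{-1}\geq0$ are permutations. This is so for every $\be$ under Condition~\ref{c:co}, and for every prior when $\be$ is separable.
\end{theorem}

\begin{proof}
Primes refer to the second model. By \eqref{eq:distinct}, for $i\neq j$,
\[
\be_{(i)}Q\be_{(j)}^\top=\be'_{(i)}Q'\be_{(j)}'^{\top}.
\]
The left side has rank $K$. So the second model has exactly $K$ topics, and $\be'_{(i)}=\be_{(i)}A_i$ with $A_i$ invertible. Then $Q=A_iQ'A_j^\top$ for all $i\neq j$. Comparing two values of $i$ with a third index $j$ shows that all $A_i$ are equal. Thus $\be=\be'C$ for an invertible $C$, and $\ell_w(s)=\ell'_w(Cs)$.

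The products $\ell'_{w_1}\cdots\ell'_{w_4}$ with $w_i\in V_i$ span the quartic forms. Hence \eqref{eq:distinct} gives $L'(f)=L(f(Cs))$ for every quartic form $f$. Now \eqref{eq:repeat} gives
\[
L\big(\ell_{w_1}\ell_{w_2}\,[m_w(s)-m'_w(Cs)]\big)=0\qquad(w_1\in V_1,\ w_2\in V_2,\ w\in V_3).
\]
The bracket equals $\sum_l\beta'_{wl}\,q_l(s)$, where
\[
q_l(s)=\sum_k\tau_kC_{lk}s_k^2-\tau'_l\Big(\sum_kC_{lk}s_k\Big)^2 .
\]
The products $\ell_{w_1}\ell_{w_2}$ span the quadratic forms, and $\be'_{(3)}$ has rank $K$. So the matrix of each $q_l$ lies in $\ker H=\cN$. In coordinates,
\[
\tau_kC_{lk}=\tau'_lC_{lk}^2\quad\text{for all }k,\qquad
\tau'_lC_{lk}C_{lk'}=0\quad\text{if }k\neq k'\text{ and }R_{kk'}>0 .
\]
No row of $C$ is zero, so the first equation forces $\tau'_l>0$. It then shows that $F_{lk}=\tau'_lC_{lk}/\tau_k$ is $0$ or $1$. The second equation shows that $F$ is admissible, and $\be=\be'C$ becomes $\al=\al'F$.

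The criterion for identifiability now follows from Theorem~\ref{t:nec}(i). Indeed, $\al$ has rank $K$, so each admissible $F$ with $\al F^{-1}\geq0$ defines a splitting, and this splitting has the same topics only if $F$ is a permutation.

Under Condition~\ref{c:co}, each row of an admissible $F$ has a single one, so $F$ is a permutation. If $\be$ is separable, then $K$ rows of $\al$ form a positive diagonal matrix, and $\al F^{-1}\geq0$ gives $F^{-1}\geq0$. A zero-one matrix with a nonnegative inverse is a permutation.
\end{proof}

Together these results answer (a). \emph{Fix a prior and let $W\geq4K$. Condition~\ref{c:co} holds if and only if, for almost every $\ta$, every $\be$ satisfying Condition~\ref{c:block} is identifiable.}

The sample complexity in Sec.~\ref{s:alg} depends on the margin, so we end with three lower bounds on it. As before, $r$ is the least positive entry of $\bR$.

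\begin{proposition}\label{p:margin}\leavevmode
\begin{enumerate}
\item[(i)] For every prior, $\sigma\geq r^2t^2$ at $\ta=t\mathbf 1$ for all sufficiently small $t>0$.
\item[(ii)] Assume Condition~\ref{c:co}. Let $\lambda$ be the minimum of $\eE(\te^\top Y\te)^2$ over symmetric $Y$ with $\|Y\|_F=1$ and $\range Y\subseteq\range\bR$. Then $\sigma\geq\lambda r^2t^2/12$ at $\ta=t\mathbf 1$ for $0<t\leq10^{-8}\lambda^2r^4$.
\item[(iii)] Let $0<\tau_k\leq1$ and $0<b\leq1$. Let $\mu$ be any mixture of laws $\Dir(\zeta)$ with $b\leq\zeta_k\leq1/(2\tau_k)$ and $\sum_k\zeta_k\leq Z$. Then $\sigma\geq b^2/(96(Z+3)^4)$.
\end{enumerate}
\end{proposition}

Part (ii) asks for nondegeneracy only within the span of the prior. It covers point masses at positive vectors. It also covers the non-simplicial example $\theta_3=(\theta_1+\theta_2)/2$ of \cite{DIRS} when $\theta_1$ has a density. Part (iii) shows that the original model of \cite{DE} has no exceptional values in the stated range.

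\begin{proof}
Write $Q_t,H_t$ for the values at $\ta=t\mathbf 1$.

(i) By \eqref{eq:pd}, the rational functions $t^2(H_t|_{\cN^\perp})^{-1}$ and $t^2Q_t^{-1}$ have norm at most $1/(2r^2)$ for small $t<0$. They therefore have no pole at $0$, and have norm at most $1/r^2$ for small $t>0$.

(ii) Here $\cN=\{0\}$ and $\lambda,r\leq1$. Let $\Pi$ be the orthogonal projector onto $\ker\bR$, so that $\Pi\te=0$ almost surely. For complex $z$ put
\[
J_z=I-\Pi+\Pi/z,\qquad \mathcal J_z(Y)=J_zYJ_z,\qquad \Gamma_z=\mathcal J_zH_{-z^2}\mathcal J_z .
\]
For small real $z>0$, \eqref{eq:negative} gives $\langle Y,\Gamma_zY\rangle=\eE(x^\top Yx)^2$ with $x=J_z(\te\circ\xi)$. As $z\downarrow0$, the first four moments of $(\xi_k-1)/z$ tend to $0,1,0,3$. So $\Gamma_z$ tends to the operator $\Gamma_0$ obtained from $x=\te+\Pi(\te\circ\nu)$, with $\nu$ an independent standard Gaussian vector.

Put $Y_0=(I-\Pi)Y(I-\Pi)$, $Y_1=\Pi Y(I-\Pi)$ and $Y_2=\Pi Y\Pi$. Integrating over $\nu$,
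\[
v:=\langle Y,\Gamma_0Y\rangle=\eE\Big(\te^\top Y_0\te+\sum_k(Y_2)_{kk}\theta_k^2\Big)^2
+4\sum_k\eE\,\theta_k^2(Y_1\te)_k^2+2\sum_{k,l}(Y_2)_{kl}^2\eE\theta_k^2\theta_l^2 .
\]
The last term is at least $2r^2\|Y_2\|_F^2$. For the middle term, write $\theta_k=u_k^\top\te$ with $u_k=(I-\Pi)e_k$, and note that $\|u_k\|^2\geq\eE\theta_k^2\geq r$. The symmetric part of $uy^\top$ has squared Frobenius norm at least $\|u\|^2\|y\|^2/2$. So the middle term is at least $2\lambda r\|Y_1\|_F^2$. The first term gives $\sqrt\lambda\,\|Y_0\|_F\leq\sqrt v+\|Y_2\|_F\leq2\sqrt v/r$. Since $\|Y\|_F^2=\|Y_0\|_F^2+2\|Y_1\|_F^2+\|Y_2\|_F^2$, we conclude that $\Gamma_0\succeq(\lambda r^2/6)I$.

The function $\Gamma_z$ is rational and has a finite limit as $z\downarrow0$, so it is analytic on $|z|\leq1/2$. On the boundary circle, $\|\mathcal J_z\|\leq4$, and the absolute values of the entries of $H_{-z^2}$ sum to at most $g_4(-1/4)=32/3$. Thus $\|\Gamma_z\|\leq171$ on the disc, and the Schwarz lemma gives $\|\Gamma_z-\Gamma_0\|\leq700|z|$. At $z=\mathrm i\sqrt t$ the least singular value of $\Gamma_z$ is therefore at least $\lambda r^2/12$. As $\|\mathcal J_z\|\leq1/t$, the bound for $H_t$ follows.

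The same argument applies to $J_zQ_{-z^2}J_z$. Its limit is $\bR+\Pi\diag(R_{kk})\Pi\succeq\min\{\lambda,r\}I$, because $\eE(u^\top\te)^2\geq\eE(u^\top\te)^4\geq\lambda$ for unit vectors $u\in\range\bR$.

(iii) Put $c_k=1/\tau_k$. Given $\zeta$, take independent $\xi_k\sim c_k\,\mathrm{Beta}(\zeta_k,c_k-\zeta_k)$. Comparing moments gives $L(f)=\eE[f(\xi)/(\sum_k\zeta_k)_n]$ for forms of degree $n$, where $(x)_n=x(x+1)\cdots(x+n-1)$. Dropping the index $k$, the norms of the Jacobi polynomials give the constants in \eqref{eq:orth}:
\[
\frac{\zeta(c-\zeta)}{c+1}\geq\frac b4=:h_1,\qquad
\frac{2c^3\zeta(\zeta+1)(c-\zeta)(c-\zeta+1)}{(c+1)^2(c+2)^2(c+3)}\geq\frac b{96}=:h_2 .
\]
Apply \eqref{eq:orth} conditionally on $\zeta$.
\end{proof}

\section{Repeated Word Algorithm}\label{s:alg}

Algorithm~\ref{a:main} has three stages. Pairs of words give the column space of $\be$. Quadruples with and without a repeated word give two spaces of quadratic forms in an unknown basis, namely $\cN$ and
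\[
\cD=\cN+\{\text{diagonal matrices}\}.
\]
Finally, the infinitesimal changes of basis that preserve both spaces are exactly those that rescale the topics. They solve a linear system, and the eigenvectors of a random solution give the topics.

The alignment of the blocks and the random diagonalization follow standard spectral methods \cite{AHK}. Recovering a hidden basis from a Lie algebra of symmetries is a technique used by Kayal \cite{Kayal}. The use of varying variances to fix a basis is familiar from econometrics \cite{Rigobon}.

Below, $\omega_1,\dots,\omega_4$ are the first four words of a document, $Z^+$ is a pseudoinverse, and $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$. Put $\eta=\sqrt{W\log W/M}$. Ranks, ranges and kernels are computed after setting singular values below $\sqrt\eta$ to zero.

\begin{algorithm}[t]
\caption{Topic Recovery from Repeated Words}\label{a:main}
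\begin{algorithmic}[1]
\Require The blocks $V_1,\dots,V_4$, and $M$ documents with $N\geq4$, split into three equal parts
\Ensure Estimated topics $\hat\be^1,\dots,\hat\be^K$
\State $d_w\gets1/W+\mathrm{freq}(\omega_1=w)$, \ $D\gets\diag(d)$ \Comment{Part 1}
\State $P_{ij}\gets\big(\mathrm{freq}(\omega_1=u,\omega_2=w)/\sqrt{d_ud_w}\big)_{u\in V_i,w\in V_j}$ for $i\neq j$ \Comment{Part 2}
\State $K\gets\operatorname{rank}P_{12}$, \ $E_j\gets$ the top $K$ right singular vectors of $P_{1j}$ for $j=2,3$
\State $U_{(i)}\gets P_{i2}E_2$ for $i\neq2$, \ $U_{(2)}\gets P_{23}E_3(P_{13}E_3)^+U_{(1)}$ \Comment{Blocks of $U\in\rR^{W\times K}$}
\State $\phi(w)\gets d_w^{-1/2}\times$ (column $w$ of $U_{(i)}^+$) for $w\in V_i$
\State $T\gets$ average of $\phi(\omega_1)\otimes\dots\otimes\phi(\omega_4)\,\mathbb I\{\omega_i\in V_i,\ i\leq4\}$ \Comment{Part 3}
\Statex \quad Symmetrize $T$, and view it as an operator on symmetric matrices
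\State $S^0\gets$ average of $\phi(\omega_1)\otimes\phi(\omega_2)\otimes\phi(\omega_3)\,\mathbb I\{\omega_i\in V_i,\ i\leq3;\ \omega_4=\omega_3\}$ \Comment{Part 3}
\State $S\gets S^0-\sum_{w\in V_3}T(d_wU_w^\top U_w)\otimes\phi(w)$ \Comment{Remove chance repeats}
\Statex \quad Symmetrize the first two indices, and view $S$ as a map from $\rR^K$ to symmetric matrices
\State $\mathcal V_1\gets\ker T$, \ $\mathcal V_2\gets\ker\big((I-\Pi_{\range S})T\big)$
\State $\Phi(X)\gets\big((I-\Pi_{\mathcal V_j})\,\rho_X\,\Pi_{\mathcal V_j}\big)_{j=1,2}$, where $\rho_X(Y)=X^\top Y+YX$
\State $X\gets\Pi_{\ker\Phi}\,G$ for a standard Gaussian $K\times K$ matrix $G$
\State $\hat\be^k\gets D^{1/2}Uy_k$, scaled to sum to one, where $y_1,\dots,y_K$ are the eigenvectors of $X$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:alg}
Let $(\ta,\mu)$ be regular, and let Condition~\ref{c:block} hold for the given blocks. For $\epsilon,\delta\in(0,1)$ put
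\[
\gamma=\min_i\min_{\|x\|_2=1}\|\be_{(i)}x\|_1,\qquad
\Lambda=\max_k\Big\{2,\ K,\ \frac1\sigma,\ \frac1\gamma,\ \frac1\delta,\ \frac1{a_k},\ \tau_k,\ \frac1{\tau_k}\Big\}.
\]
There is an absolute constant $c$ such that, if
\[
M\geq\Lambda^c\,\frac{W\log W}{\epsilon^2},
\]
then with probability at least $1-\delta$ Algorithm~\ref{a:main} finds $K$ and, after relabeling, satisfies $\max_k\|\hat\be^k-\be^k\|_1\leq\epsilon$. It then uses $\mathcal O(W^3+(M+W)K^4+K^8)$ arithmetic operations, counting the usual costs for dense singular value and eigenvalue decompositions.
\end{theorem}

\begin{proof}
Write $x\lesssim y$ if $x\leq\Lambda^{c'}y$ for an absolute constant $c'$, and write $O(\eta)$ for a term of norm $\lesssim\eta$. We have $\eta\leq\epsilon\Lambda^{-c/2}$, and we choose $c$ last. Call a linear map \emph{tame} if its nonzero singular values are $\lesssim1$ and $\gtrsim1$. We use the following consequence of the Weyl and Wedin bounds \cite{SS}.
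\begin{quote}
$(*)$ If $Z$ is tame and $\hat Z=Z+O(\eta)$, then truncating $\hat Z$ at $\sqrt\eta$ gives the rank of $Z$. It also gives $Z^+$, and the projectors onto the range and kernel of $Z$, up to $O(\eta)$.
\end{quote}
In each degree $n$, the numbers $L(s_{k_1}\cdots s_{k_n})$ are nonnegative and sum to at most one. In particular, $Q$ and $H$ are tame. We use four random events below, each of which fails with probability at most $\delta/4$.

\emph{Step 1: word weights.} Let $\pi=\be\mathbf a$. We may assume $d_w\geq\pi_w/2$ for all $w$. This is automatic if $\pi_w\leq2/W$, and otherwise it fails with probability at most $e^{-M/(12W)}$ by the Chernoff bound. Hence $\beta_{wk}\leq2d_w/a_k$. Put $\Psi=D^{-1/2}\be$, so that $\|\Psi\|_F^2\leq\sum_k2/a_k$. Since $\sum_wd_w=2$,
\begin{equation}\label{eq:l1}
\|D^{1/2}x\|_1\leq\sqrt2\,\|x\|_2 .
\end{equation}
Each $\Psi_{(i)}$ thus has least singular value at least $\gamma/\sqrt2$, and is tame of rank $K$.

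\emph{Step 2: the column space.} By \eqref{eq:distinct}, $P_{ij}$ is an average of independent matrices $Z$ with mean $\Psi_{(i)}Q\Psi_{(j)}^\top$. They satisfy $\|Z\|\leq W$ and $\|\eE ZZ^\top\|,\|\eE Z^\top Z\|\leq2W$. The matrix Bernstein inequality \cite{Tropp} bounds the deviation in operator norm by a constant times $\sqrt{W\log(W/\delta)/M}+W\log(W/\delta)/M$. So
\[
P_{ij}=\Psi_{(i)}Q\Psi_{(j)}^\top+O(\eta),
\]
and $(*)$ gives the correct $K$.

Let $C_j=Q\Psi_{(j)}^\top E_j$, so that $P_{ij}E_j=\Psi_{(i)}C_j+O(\eta)$. The singular values of $P_{1j}E_j$ are the top $K$ singular values of $P_{1j}$. Hence $C_2$ and $C_3$ are invertible and tame. Since $\Psi_{(2)}C_3(\Psi_{(1)}C_3)^+\Psi_{(1)}=\Psi_{(2)}$, all four blocks satisfy $U_{(i)}=\Psi_{(i)}C_2+O(\eta)$. With $A=C_2^{-1}$, it follows that
\begin{equation}\label{eq:features}
\begin{gathered}
\|UA-\Psi\|_F\lesssim\eta,\qquad \sum_wd_w\|\phi(w)\|^2=\sum_i\|U_{(i)}^+\|_F^2\lesssim1,\\
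A_i:=\sum_{w\in V_i}\phi(w)\be_w=U_{(i)}^+\Psi_{(i)}=A+O(\eta).
\end{gathered}
\end{equation}

\emph{Step 3: the fourth moments.} Condition on the first two parts of the corpus. By \eqref{eq:distinct} and \eqref{eq:features}, a summand of $T$ has mean squared Frobenius norm
\[
L\Big(\prod_{i=1}^4\sum_{w\in V_i}\|\phi(w)\|^2\ell_w\Big)\leq\Big(\max_k\sum_w\beta_{wk}\|\phi(w)\|^2\Big)^4\lesssim1 .
\]
For $S^0$, dropping the constraint $\omega_4=\omega_3$ gives the same bound with three factors. By Chebyshev's inequality, both averages are within $O(\eta)$ of their means. The mean for $T$ is $L(A_1s\otimes\dots\otimes A_4s)=L((As)^{\otimes4})+O(\eta)$. By \eqref{eq:repeat}, the mean of $S^0$ is
\[
L\big(A_1s\otimes A_2s\otimes A_3(\ta\circ s\circ s)\big)+\sum_{w\in V_3}d_w\,L\big((\Psi_ws)^2\,A_1s\otimes A_2s\big)\otimes\phi(w).
\]
Since $d_w\|\phi(w)\|\lesssim1$, the second term differs from the sum subtracted in line 8 by
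\[
\lesssim\sum_w\Big[\eta\big(\|\Psi_w\|^2+\|U_w\|^2\big)+\|U_wA-\Psi_w\|\big(\|\Psi_w\|+\|U_w\|\big)\Big]\lesssim\eta,
\]
by Cauchy--Schwarz and \eqref{eq:features}. Symmetrizing does not increase these errors. Thus $T=T_*+O(\eta)$ and $S=S_*+O(\eta)$, where
\[
T_*(Y)=A\,H(A^\top YA)\,A^\top,\qquad S_*(y)=A\,H\big(\diag(\ta\circ A^\top y)\big)\,A^\top .
\]

\emph{Step 4: the symmetries.} First run lines 9 and 10 on $T_*$ and $S_*$, and call the result $\Phi_*$. Both $T_*$ and $S_*$ are tame, the latter because diagonal matrices lie in $\cN^\perp$. The map $(I-\Pi_{\range S_*})T_*$ is also tame. Indeed, $\range S_*\subseteq\range T_*$, so its adjoint equals $T_*$ on $\range T_*\cap(\range S_*)^\perp$ and vanishes on the orthogonal complement of that space. Since $\ker H=\cN$,
\[
\mathcal V_1=\{Y:A^\top YA\in\cN\},\qquad \mathcal V_2=\{Y:A^\top YA\in\cD\}.
\]
Write $\tilde X=A^{-1}XA$ and $\tilde Y=A^\top YA$, so that $A^\top\rho_X(Y)A=\rho_{\tilde X}(\tilde Y)$. Fix $k\neq l$.
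\begin{itemize}
\item If $R_{kl}>0$, take $\tilde Y=e_ke_k^\top\in\cD$. The $(k,l)$ entry of $\rho_{\tilde X}(\tilde Y)$ is $\tilde X_{kl}$, and this entry is zero throughout $\cD$.
\item If $R_{kl}=0$, take $\tilde Y=e_ke_l^\top+e_le_k^\top\in\cN$. The $(l,l)$ entry of $\rho_{\tilde X}(\tilde Y)$ is $2\tilde X_{kl}$, and this entry is zero throughout $\cN$.
\end{itemize}
In both cases $|\tilde X_{kl}|\lesssim\|\Phi_*(X)\|$. Conversely, if $\tilde X$ is diagonal, then $\rho_{\tilde X}$ preserves $\cN$ and $\cD$. Therefore $\Phi_*$ is tame, and
\[
\ker\Phi_*=\{A\diag(x)A^{-1}:x\in\rR^K\}.
\]
Apply $(*)$ in turn to $T$, $S$, $(I-\Pi_{\range S})T$ and $\Phi$. This gives $\Pi_{\ker\Phi}=\Pi_{\ker\Phi_*}+O(\eta)$.

\emph{Step 5: the eigenvectors.} Write $\Pi_{\ker\Phi_*}G=A\diag(x)A^{-1}$. For $k\neq l$, the difference $x_k-x_l$ is a centered Gaussian with standard deviation at least $1/\|Ae_ke_k^\top A^{-1}\|_F\gtrsim1$. So we may assume that $\|G\|_F\lesssim1$ and that all $|x_k-x_l|\gtrsim1$. Then $A^{-1}XA=\diag(x)+O(\eta)$. Its Gershgorin discs are disjoint, so it has one simple real eigenvalue within $O(\eta)$ of each $x_k$. The eigenvalue equation shows that the corresponding unit eigenvector has all coordinates other than the $k$th of size $O(\eta)$. After scaling, $y_k=A(e_k+O(\eta))$. By \eqref{eq:l1} and \eqref{eq:features}, $\|D^{1/2}Uy_k-\be^k\|_1\lesssim\eta$. Normalizing the sum preserves this bound, which is at most $\epsilon$ when $c$ is large enough.

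Lines 1--5 take $\mathcal O(M+W^3)$ operations, lines 6--8 take $\mathcal O((M+W)K^4)$, and the rest take $\mathcal O(K^8+WK^2)$.
\end{proof}

With Lemma~\ref{l:generic}, this answers (b) for every prior. Setting the entries of $\hat\be$ below $\sqrt\eta$ to zero recovers the support of $\be$ with probability tending to one. Novel words, if there are any, are therefore detected without the simplicial condition. Theorem~\ref{t:alg} does not need Condition~\ref{c:co} either. When that condition fails, the algorithm selects the regular model among those in Theorem~\ref{t:nec}. Documents enter only through three rounds of sums, so they can remain on separate servers.

For fixed $N$, the dependence on $W$ and $\epsilon$ is optimal up to the logarithm. When $K=1$, a P\'olya urn simulates a document from $N$ independent samples of $\be^1$, and estimating a nearly uniform distribution in $\ell_1$ takes $\Omega(W/\epsilon^2)$ samples. Polynomial growth in $1/\tau_k$ is also unavoidable. At $\ta=t\mathbf 1$, the urns copy an earlier word in a given document with probability at most $t\binom N2$, so the document can be coupled to its iid version outside an event of that probability. Distinguishing the bursty versions of the two models in \eqref{eq:mix} then takes $M=\Omega(1/(tN^2))$ documents.

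\section{Discussion}

The necessity theorem of \cite{DIRS} and the ambiguity \eqref{eq:mix} concern the point $\ta=0$, and our results leave both intact. They show that neither obstruction survives a generic, arbitrarily small amount of topic-specific burstiness.

Recovery without novel words is not special to Dirichlet fluctuations. Suppose that we observe $y=\bB\te$, where $\te$ and the rows of $\bB$ are independent and $\eE\bB=\be$ satisfies Condition~\ref{c:block}. Let the entries of row $w$ be uncorrelated, with variances $v_{wk}$ and otherwise arbitrary laws. This is a natural model for spectra or expression profiles that vary between samples. The moments of $y$ satisfy \eqref{eq:distinct} and \eqref{eq:repeat}, with $L(f)=\eE f(\te)$ and $m_w=\sum_kv_{wk}s_k^2$. If $\te$ has a density on the simplex, then $Q$ and $H$ are invertible. If also $(v_{wk})_{w\in V_3}$ has rank $K$, then the $m_w$ span the diagonal forms. Steps 2, 4 and 5, applied to exact moments with this span as $\mathcal V_2$, then recover $\be$. It does matter that the fluctuations belong to the topics. If the word distribution is Dirichlet with parameter proportional to $\be\te$, as in \cite{Zhou}, then \eqref{eq:mix} still applies.

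Two questions remain open. We do not know whether three words per document suffice in Theorem~\ref{t:suf}. Also, the sample bound is polynomial in $1/\sigma$, and for a general prior Proposition~\ref{p:margin}(i) controls $\sigma$ only below a threshold that depends on the prior. We have not proved a bound that is polynomial in $K$ uniformly over priors at a typical fixed $\ta$.

\end{document}
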